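# Finding a Maximum Density Subgraph: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $G=(V,E)$ be a simple undirected graph with $n\ge 2$ vertices and $m$ edges. For $X\subseteq V$, let $e(X)$ be the number of edges with both ends in $X$. A nonempty set $X$ has *density* $e(X)/|X|$, and a set of largest density induces a maximum density subgraph. Goldberg [5] proved that such a set can be found with $O(\log n)$ minimum cut computations, on networks with $n+2$ nodes and $O(n+m)$ arcs. We give a short proof of this theorem by the pigeonhole principle. The only thing it needs from network theory is the definition of a cut.

Two routes to the theorem are known to us. Goldberg's proof, streamlined in [9, Section 2.1.1], is a binary search. It maintains an interval containing the optimum, together with a subgraph certifying the lower end. It stops by means of a lemma that distinct densities are at least $1/(n(n-1))$ apart.

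The second route is Dinkelbach's method [2], which always tests the density of the best set found so far. Its use for this problem goes back to Picard and Queyranne [12]; see also [6, 7]. Here correctness is immediate, and the work lies in bounding the number of iterations. A logarithmic bound follows from results of Radzik [13] and of Matsui, Saruwatari and Shigeno [10]. The standard argument derives an inequality between consecutive iterations, deduces that a certain product decreases geometrically, and uses integrality to keep that product away from zero.

Both routes thus need a rate of convergence and an estimate of when a small error must be zero. Our proof needs neither. We run Dinkelbach's method and record the net number of vertices and edges lost at each step. A comparison of signs shows that *no two sets of steps have the same total loss*. There are only $n(m+1)$ possible totals, so the number $k$ of steps satisfies
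$$2^k\le n(m+1).$$

This argument is our contribution, and we have not found it in the literature. The algorithm and its order of running time are known, and the network is essentially Hochbaum's [6]. Counting distinct subset sums is a classical device [3]. Subset sums also enter earlier analyses of Dinkelbach's method, through a lemma of Goemans on geometrically decreasing sequences [13].

The whole proof is in Sections 2–4. The earlier proofs for unweighted graphs are also short, so the saving there is in ingredients more than in lines. Sections 5 and 6 recover Goldberg's extensions to nonnegative edge weights and to node weights (positive ones, when they form the denominator), all with the same algorithm.

## 2. Network Construction

For a number $g$ and a set $X\subseteq V$, put
$$f_g(X)=e(X)-g|X|.$$
Then $f_g(X)>0$ exactly when $X$ is nonempty and has density greater than $g$.

For $g\ge0$ we build a network $N(g)$ on $V\cup\{s,t\}$. For each edge of $G$, name its ends $u,w$ in either order, and insert a path $s\to u\to w$ of two new arcs of capacity 1. For each vertex $u$, insert an arc $u\to t$ of capacity $g$.

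THEOREM 1 If $\{s\}\cup X$ is the source side of a minimum $s$-$t$ cut of $N(g)$, then $X$ maximizes $f_g$ over all subsets of $V$.

PROOF Take any $X\subseteq V$. A path $s\to u\to w$ stays inside $\{s\}\cup X$ if $u,w\in X$, and otherwise leaves it exactly once. The arcs into $t$ contribute $g|X|$. Hence the cut has capacity $m-e(X)+g|X|=m-f_g(X)$. ∎

After parallel arcs are merged, $N(g)$ has $n+2$ nodes and at most $m+2n$ arcs.

## 3. The Algorithm

In the following algorithm, any minimum cut may be used.

```
T ← V;
repeat
    S ← T;  g ← e(S)/|S|;
    T ← a maximizer of f_g, found by a minimum cut of N(g);
until f_g(T) ≤ 0;
return S
```

THEOREM 2 The successive sets $S$ have strictly increasing densities, and the algorithm returns a set of maximum density.

PROOF If $f_g(T)>0$, then $T$ is nonempty and denser than $S$. So no set recurs, and the loop ends. At that point $f_g(X)\le f_g(T)\le 0$ for all $X$, so no set is denser than $S$. ∎

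## 4. The Running Time

Write $M(n',m')$ for the cost of one minimum cut computation on $n'$ nodes and $m'$ arcs. As is implicit in [5], we take $M$ to be at least linear, and to change by at most a constant factor when its arguments do.

THEOREM 3 The algorithm computes at most $1+\log_2\big(n(m+1)\big)$ minimum cuts. Its running time is therefore $O(M(n,n+m)\log n)$.

PROOF Let $V=S_0,S_1,\dots,S_k$ be the successive values of $S$, with densities $0\le g_0<g_1<\dots<g_k$. The number of cuts computed is $k+1$. For $0\le j<k$, define the *loss* at step $j$ to be the function
$$h_j(g)=f_g(S_j)-f_g(S_{j+1})=b_j-a_jg,$$
where $a_j=|S_j|-|S_{j+1}|$ and $b_j=e(S_j)-e(S_{j+1})$.

For $j\ge1$, the set $S_j$ is a maximizer at $g_{j-1}$ but is beaten by $S_{j+1}$ at $g_j$. That is, $h_j(g_{j-1})\ge0>h_j(g_j)$. So $h_j$ is decreasing, and
$$h_j(g)\ge 0\qquad\text{for all } g\le g_{j-1}. \tag{1}$$
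In particular, $a_j>0$ and $b_j=h_j(0)\ge0$. These two inequalities also hold for $j=0$, since $S_1$ is a proper subset of $V$. The $a_j$ add up to $n-|S_k|<n$, and the $b_j$ add up to $m-e(S_k)\le m$. Every subset sum of $h_0,\dots,h_{k-1}$ is therefore one of the $n(m+1)$ functions $b-ag$ with integers $0\le a<n$ and $0\le b\le m$.

These $2^k$ subset sums are distinct. Let $I\ne J$ be subsets of $\{0,\dots,k-1\}$, and let $i$ be the least index in just one of them, say in $I$. By (1), $h_j(g_i)\ge 0$ for all $j>i$. Hence
$$\sum_{j\in I}h_j(g_i)-\sum_{j\in J}h_j(g_i)\ \le\ \sum_{j=i}^{k-1}h_j(g_i)\ =\ f_{g_i}(S_i)-f_{g_i}(S_k)\ <\ 0, \tag{2}$$
where the last step holds because $S_i$ has density $g_i$ and $S_k$ is denser.

Thus $2^k\le n(m+1)\le n^3$. Each iteration costs one minimum cut and $O(n+m)$ further operations, which gives the time bound. ∎

No fractions need to be stored: multiplying the capacities by $|S|$ makes them integers smaller than $n^2$. With Karzanov's $O(n^3)$ minimum cut algorithm [8], for example, the total time is $O(n^3\log n)$. Theorem 3 allows an arbitrary minimum cut routine. For the push-relabel routine, Gallo, Grigoriadis and Tarjan [4] remove the logarithmic factor by reusing work between iterations.

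## 5. Generalization to weighted graphs

Now let the edges have nonnegative real weights with total $W$, and allow loops and parallel edges. Let $e(X)$ be the total weight of the edges inside $X$. In $N(g)$, both arcs of each path $s\to u\to w$ get the weight of the corresponding edge as their capacity. The algorithm is unchanged. For real weights we assume exact arithmetic at unit cost.

THEOREM 4 For nonnegative real edge weights, the algorithm finds a set of maximum density with at most $n$ minimum cuts. For nonnegative integer weights, the number of cuts is also at most $1+\log_2\big(n(W+1)\big)$.

PROOF The cut with source side $\{s\}\cup X$ now has capacity $W-f_g(X)$, so Theorems 1 and 2 hold as before. The proof of Theorem 3 uses integrality of the weights only to count the values of $b$. For integer weights there are at most $W+1$ of these. For real weights we still have $a_j>0$, so $n=|S_0|>\dots>|S_k|\ge1$. ∎

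The bound of $n$ cuts is the classical one [12], and it covers both weighted results of [5].

* For rational weights and input length $l\ge n$, it gives $O(l)$ cuts. The numbers have $O(l)$ bits, since each $g$ is the density of a set.
* For real weights, [5] applies Megiddo's parametric search [11] to a minimum cut routine with $p$ comparisons and $q$ additions, and obtains time $O(p(p+q))$. Theorem 4 gives $O(n(p+q))$. This is no larger, because choosing among $2^n$ possible cuts takes $p=\Omega(n)$ comparisons. With Karzanov's algorithm the two bounds are $O(n^6)$ and $O(n^4)$, respectively.

## 6. Generalization to node weighted graphs

Keep the nonnegative edge weights, and give each vertex $u$ a weight $v(u)$. Write $v(X)$ for the total weight of the vertices in $X$. Two notions of density are treated in [5].

The first is $(e(X)+v(X))/|X|$, with arbitrary real node weights. Adding a constant to every node weight adds that constant to every density, so we may assume $v\ge0$. A node weight then acts exactly like a loop of that weight, and Theorem 4 applies.

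The second is $e(X)/v(X)$, where we assume $v>0$ so that the ratio is defined. Give the arc $u\to t$ capacity $g\,v(u)$, and replace $|X|$ by $v(X)$ throughout. The same proofs show that the algorithm is correct, and that it computes at most $1+\log_2\big(v(V)(W+1)\big)$ cuts when all weights are integers.

For real weights, the bound of $n$ cuts follows from the standard fact that the sets $S_j$ are nested [4]. To prove this fact, let $1\le j<k$ and $L=S_{j+1}\setminus S_j$. Then
$$g_j\,v(L)\ \le\ e(S_{j+1})-e(S_{j+1}\setminus L)\ \le\ e(S_j\cup L)-e(S_j)\ \le\ g_{j-1}\,v(L).$$
The outer inequalities hold because $S_{j+1}$ and $S_j$ are maximizers at $g_j$ and $g_{j-1}$. The middle one holds because an edge inside $S_{j+1}$ that meets $L$ lies inside $S_j\cup L$ but not inside $S_j$. Since $g_{j-1}<g_j$, the set $L$ is empty. Hence $V=S_0\supsetneq\dots\supsetneq S_k\ne\emptyset$, and $k+1\le n$.

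## 7. Conclusion

Goldberg's theorem follows from one observation: the losses in Dinkelbach's method have distinct subset sums.

This observation does not depend on graphs. Let $c,d\in\mathbb R^r$ with $r\ge2$. Suppose the method is used to maximize $(c\cdot x)/(d\cdot x)$ over a nonempty subset of $\{0,1\}^r$ on which $d\cdot x>0$, and let $x_0,\dots,x_k$ be its iterates. With $f_g(x)=(c-gd)\cdot x$, the proofs of (1) and (2) apply unchanged, so the vectors $x_j-x_{j+1}$ have distinct subset sums. Their entries are $0$ or $\pm1$, so each coordinate of a subset sum takes at most $k+1$ values. Thus $2^k\le(k+1)^r$, and $k=O(r\log r)$.

The best earlier bound in terms of $r$ alone that we know for the unmodified method is $O(r^2\log r)$ [14]. Dadush, Koh, Natura and Végh [1] obtained $O(r\log r)$ for a variant with a look-ahead step.
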